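# Time Takes Its Toll: Minimax Rates for Evaluating When to Treat

Claude

*Autonomous unpublished manuscript*

## Abstract

Earliest Disagreement Q-Evaluation (EDQ; Wald et al., 2025) estimates the effect of a policy that decides when to treat, and it is correct at the population level. We determine how fast any method for this problem can converge. We assume a fixed horizon, finitely many event types, a Q-function that is smooth in the event times, and bounded outcomes, intensities and intensity ratios. The observed policy is unknown.

For Hölder smoothness of order $s$, the minimax error from $n$ trajectories is
$$\exp\{-(1+o(1))\sqrt{2s\log n\,\log\log n}\},$$
which decays more slowly than every power of $n$. For Gevrey smoothness of order $\sigma>1$, with time shifts measured in the maximum norm, it is $n^{-1/\max(2,\sigma-1)+o(1)}$. A reweighted form of EDQ attains both rates without modeling the observed policy. The lower bounds hold with no covariates, about one treatment per trajectory, and observed and target intensities within 1% of each other.

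## 1 Introduction

Medical records contain measurements and treatments at irregular times. A clinician may want to use them to predict the outcome of a different rule for timing treatment. Wald et al. (2025) formulate this as off-policy evaluation for a point process, and solve it with EDQ. Their method follows an observed trajectory until the observed and target policies first disagree, and regresses on its own prediction at that moment. It needs no time grid and no model of either the patient or the observed policy.

Their guarantee is an identity between conditional expectations. The natural improvement is a convergence rate, and one might expect a polynomial one. On a fixed time grid with finitely many event types there are only finitely many histories, so the error is of order $n^{-1/2}$. In continuous time with bounded intensities, a typical history still has only a few events.

We show that no finite order of smoothness in the event times gives a polynomial rate. The obstacle is a set of rare histories with about $\sqrt{\log n/\log\log n}$ events. They are too high-dimensional to learn at a polynomial rate, and too frequent to ignore. Our contributions, under the boundedness and smoothness assumptions of Section 2, are the following.

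- **Lower bounds for all estimators.** We find the minimax rate under Hölder smoothness, including the leading constant in its exponent (Theorem 2). It applies to the Q-function and to the scalar policy value. For Gevrey classes, the rate $n^{-1/2+o(1)}$ is attainable exactly up to order three (Theorem 3).
- **A version of EDQ that attains them.** We keep the EDQ label, and change the times at which it is fitted and their weights. With exact least squares on fresh batches, this gives a finite-sample bound that needs no Bellman completeness (Theorem 1).
- **Limits on modeling the observed policy.** Suppose the observed policy is as smooth as the Q-function. In the Gevrey case this does not improve the exponent. In the Hölder case the rate remains slower than any polynomial, and the required sample size can fall at most to about its fourth root.

Sections 2 and 3 give the setting and results, Section 4 covers earlier work, and Section 5 builds the hard examples. Proofs are in the appendix.

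## 2 Off-Policy Evaluation from Finitely Many Trajectories

Time runs over $[0,1]$. Each event has a type in a finite set $\mathcal X\sqcup\mathcal A$, where $\mathcal X$ holds observations and $\mathcal A\ne\emptyset$ holds treatments. A history $h$ is a time-ordered list of $|h|$ events, and $H_t$ is the history up to and including time $t$. A *state* is a pair $(h,t)$ in which no event of $h$ is later than $t$. We write $(h\oplus a,t)$ for the state obtained by adding an event of type $a$ at time $t$.

### 2.1 Problem Definition

**Definition 1.** An *instance* consists of the following measurable objects:

- observation intensities $\lambda^x(h,t)$, for $x\in\mathcal X$;
- an observed policy $\mu^a(h,t)$ and a target policy $\lambda^a(h,t)$, for $a\in\mathcal A$;
- the conditional law of an outcome $Y\in[0,1]$ given $H_1$.

The process starts from the empty history. Its law is $P_{\rm obs}$ when treatments have intensities $\mu^a$, and $P$ when they have intensities $\lambda^a$.

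This is the decision point process of Wald et al. (2025), with finite marks and a bounded outcome recorded at the end. Our $\mu^a$ is their $\lambda^a_{\rm obs}$. There are no hidden processes, so ignorability holds.

**Estimands and risks.** Let $Q(h,t)$ be the mean outcome of the target process started at $(h,t)$. It is a version of $\mathbb E_P[Y\mid H_t=h]$. The policy value is $V=Q(\emptyset,0)$. An estimator receives the target policy and $n$ independent copies of $(H_1,Y)$ from $P_{\rm obs}$, and it may be randomized. Its losses are
$$|\hat V-V|\qquad\text{and}\qquad \|\hat Q-Q\|_1:=\mathbb E_P\int_0^1|\hat Q-Q|(H_t,t)\,dt .$$
We write $R_n^V$ and $R_n^Q$ for the minimax expected losses over the instances that satisfy the two assumptions below.

### 2.2 Overlap and Smoothness in Time

Fix constants $A,B\ge2$.

**Assumption 1 (bounded intensities and overlap).** At every state, each of $\sum_x\lambda^x$, $\sum_a\mu^a$ and $\sum_a\lambda^a$ is at most $B$. Moreover, $\lambda^a\le B\mu^a$ for every $a$.

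We measure a change of timestamps by the largest shift of any one of them. This is the quantity that rounding to a time grid controls. For a function $f$ on a convex subset of $\mathbb R^d$, put
$$\|D^jf(x)\|=\sup_{\|v_1\|_\infty,\dots,\|v_j\|_\infty\le1}|\partial_{v_1}\cdots\partial_{v_j}f(x)|,\qquad |f|_j=\sup_x\|D^jf(x)\|.$$

**Definition 2.** For $s>0$, $p=\lceil s\rceil-1$ and $\sigma>1$, the Hölder and Gevrey norms are
$$\|f\|_{C^s}=\sum_{j\le p}|f|_j+\sup_{x\ne y}\frac{\|D^pf(x)-D^pf(y)\|}{\|x-y\|_\infty^{s-p}},\qquad \|f\|_{G^\sigma}=\sum_{j\ge0}\frac{|f|_j}{A^j\,j!^{\sigma}}.$$

Once the types of $k$ events are fixed, a function of the state is a function on the simplex $\{0\le t_1\le\dots\le t_k\le t\le1\}$. We call it *$s$-Hölder*, or *$\sigma$-Gevrey*, if the corresponding norm is at most $A^{k+1}$ on each such simplex. In particular, it may jump when two events of different types change order.

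**Assumption 2 (smoothness).** $Q$ is $s$-Hölder or $\sigma$-Gevrey, as specified in each result.

No smoothness is required of the intensities unless we say so.

## 3 Optimal Rates for Model-Free Evaluation

### 3.1 Weighted EDQ

We first recall the label of Wald et al. (2025). Take an observed trajectory, a time $t$ and a current estimate $f$. Let $\tau_{\rm obs}$ be the first observed treatment time after $t$. Given the trajectory, let $(\tau_{\rm tar},a)$ be the first point of a Poisson process on $(t,1]\times\mathcal A$ with intensity $\lambda^a(H_{u-},u)$. Either time is $\infty$ if no such event occurs. With $\tau=\tau_{\rm obs}\wedge\tau_{\rm tar}$, the label is
$$\hat y_t(f)=\begin{cases}f(H_{\tau-}\oplus a,\tau)&\text{if }\tau_{\rm tar}<\tau_{\rm obs},\\ f(H_{\tau-},\tau)&\text{if }\tau_{\rm obs}<\tau_{\rm tar},\\ Y&\text{if }\tau=\infty.\end{cases}\tag{1}$$

The original algorithm fits this label at uniformly drawn times. We make two changes to its loss.

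First, we also fit at time $0$ and at the observed treatment times. The label queries $f$ at the instant of a treatment, and a uniform time hits such a state with probability zero.

Second, for an integer $K\ge1$, we weight states by
$$w(h,t)=K^{-|h|}e^{\beta t},\qquad\beta=160B^3K.\tag{2}$$
These weights make the population update a contraction in the norm that the regression minimizes.

> **Algorithm 1: Weighted EDQ**
>
> **Input:** $n\ge2$ trajectories, the target policy, $K$, and nonempty finite classes $\mathcal F_0,\dots,\mathcal F_K$. Members of $\mathcal F_k$ map states with $k$ events to $[0,1]$.
>
> 1. Let $\mathcal F$ consist of the functions that agree with a member of $\mathcal F_k$ when $|h|=k\le K$, and equal $1/2$ when $|h|>K$.
> 2. Form $I=\lceil\log_2n\rceil$ disjoint batches of size $\lfloor n/I\rfloor$. Set $Q_0\equiv1/2$.
> 3. Give each trajectory a set $\mathcal S$ of training times: $0$, its treatment times, and one independent uniform time.
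> 4. For $j=1,\dots,I$, let $Q_j$ minimize over $f\in\mathcal F$
> $$\sum_{\text{batch }j}\ \sum_{t\in\mathcal S}w(H_t,t)\,\big(f(H_t,t)-\hat y_t(Q_{j-1})\big)^2 .$$
> 5. Return $\hat Q=Q_I$ and $\hat V=Q_I(\emptyset,0)$.

**Theorem 1.** Let $\epsilon_k=\min_{f\in\mathcal F_k}\sup|f-Q|$, where the supremum is over states with $k$ events. Under Assumption 1, Algorithm 1 satisfies
$$\mathbb E(\hat V-V)^2+\mathbb E\|\hat Q-Q\|_1^2\le e^{CK}\Big[K^{-2K}+\sum_{k=0}^K\Big(\frac{\epsilon_k^2}{K^{2k}}+\frac{\log n\,\log(2|\mathcal F_k|)}{n\,K^{k}}\Big)\Big],$$
where $C$ depends only on $B$.

Only $Q$ itself has to be approximated. This matters for EDQ, whose intermediate regression functions depend on the observed policy and can inherit its roughness.

### 3.2 The Minimax Rates

Write
$$r_n(\kappa)=\exp\{-\sqrt{2\kappa\log n\,\log\log n}\}.$$
All limits are as $n\to\infty$, with $A$, $B$, the event types and the smoothness orders fixed.

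**Theorem 2 (finite smoothness).** Suppose Assumption 1 holds and $Q$ is $s$-Hölder.

(a) Both $R_n^V$ and $R_n^Q$ equal $r_n(s)^{1+o(1)}$. Algorithm 1 with piecewise polynomials attains these rates.

(b) If each $\mu^a$ is also required to be $s'$-Hölder, then $R_n^V\ge r_n(\kappa)^{1+o(1)}$, where
$$\kappa=\min_{J\in\{1,2,\dots\}}(1+1/J)(s+Js')\le2(s+s').$$

**Theorem 3 (infinite smoothness).** Suppose Assumption 1 holds and $Q$ is $\sigma$-Gevrey. Then both $R_n^V$ and $R_n^Q$ equal
$$n^{-1/\max(2,\,\sigma-1)+o(1)},$$
and Algorithm 1 with piecewise polynomials attains this rate. The same is true if each $\mu^a$ is also required to be $\sigma$-Gevrey.

**Takeaways from Theorems 2 and 3.** The lower bounds use only very simple instances. There is one treatment type, there are no observations, and the target policy treats at constant rate $1$. For any fixed $\epsilon_0\in(0,1/2]$, we can require that $|\mu-1|\le\epsilon_0$ and that $Q-1/2$ has norm at most $\epsilon_0$ on every simplex. So the difficulty does not come from poor overlap or a long horizon. The lower bounds for $Q$ hold even when the observed policy is known to equal the target.

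Infinite differentiability alone does not give a polynomial rate. For each $\sigma$, a small enough $\epsilon_0$ puts the hard instances of Theorem 3 inside the class $\{|Q|_j\le e^{j^2}\text{ for all }j\}$. Hence the minimax risk over that class is $n^{-o(1)}$.

Inverting Theorem 2 gives the sample complexity.

**Corollary 1.** Under the assumptions of Theorem 2, the number of trajectories necessary and sufficient for expected error $\varepsilon$ in $V$ is, as $\varepsilon\to0$,
$$n(\varepsilon)=\exp\Big\{(1+o(1))\frac{\log^2(1/\varepsilon)}{4s\log\log(1/\varepsilon)}\Big\}.$$
If the observed policy is also $s$-Hölder, every method still needs at least $n(\varepsilon)^{1/4-o(1)}$ trajectories.

**Table 1.** Minimax rates, each up to a power $1+o(1)$. Here $\rho=\max(2,\sigma-1)$. The entries $n^{-1/2}$ are attained by ordinary importance weighting.

| Observed policy | Hölder, $V$ | Hölder, $Q$ | Gevrey, $V$ | Gevrey, $Q$ |
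|---|---|---|---|---|
| Unknown | $r_n(s)$ | $r_n(s)$ | $n^{-1/\rho}$ | $n^{-1/\rho}$ |
| Unknown, as smooth as $Q$ | between $r_n(4s)$ and $r_n(s)$ | $r_n(s)$ | $n^{-1/\rho}$ | $n^{-1/\rho}$ |
| Known | $n^{-1/2}$ | $r_n(s)$ | $n^{-1/2}$ | $n^{-1/\rho}$ |

## 4 Related Work

**Causal inference in continuous time.** Røysland (2011) and Ryalen et al. (2026) study identification from point process data. The problem, the label (1) and its fixed-point property come from Wald et al. (2025), who do not give a rate. Wald et al. (2026) develop generative models for the same kind of intervention. Our lower bounds cover model-based estimators as well.

Rytgaard et al. (2022) obtain efficient root-$n$ estimation for interventions on the treatment assigned at naturally occurring visits. Their nuisance estimates rely on bounded sectional variation. Theorem 2 shows that, for timing interventions, Hölder smoothness of any order cannot play that role. We know of no earlier minimax rates for the problem of Section 2.

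**Reinforcement learning.** EDQ is related to tree backup (Precup et al., 2000). Standard analyses of fitted methods control how well a class approximates its own Bellman updates (Munos and Szepesvári, 2008; Le et al., 2019). Without such a condition, exponential dependence on the horizon can be necessary (Wang et al., 2021). This is consistent with the factor $e^{CK}$ in Theorem 1. Guo et al. (2026) prove a regret lower bound for online Markov problems with Poisson decision times. Our problem is offline, and the outcome may depend on the whole history.

**Minimax lower bounds.** Robins and Ritov (1997) showed that knowing the propensity can decide whether a mean is estimable at a useful rate. Robins et al. (2009) proved fixed-dimensional lower bounds with correlated perturbations of the propensity and the outcome. The case $J=1$ of our construction uses their idea.

Matching many moments goes back to Lepski et al. (1999); see also Wu and Yang (2019). It has been applied to treatment effects with discrete covariates (Zeng et al., 2024) and to variance estimation under rough design (Aronow and Lopatto, 2026). Hou and Li (2026) show that design smoothness changes the rates for conditional effects. Slower-than-polynomial rates are also known in regression on random functions (Mas, 2012).

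In our problem each history is finite-dimensional, and the hardest dimension grows with $n$. The sharp constants therefore require perturbations whose derivatives grow only slowly with the dimension. They also require a weighting under which repeated regressions lose only $e^{O(K)}$. The factor $e^{\beta t}$ in (2) is the classical device of Bielecki (1956), which we combine with a discount on the number of events.

## 5 Construction of the Hard Instances

Use a single treatment type with target intensity $1$, so that treatments under $P$ form a unit Poisson process. All other types have intensity zero. On histories that contain one of them, set $\mu=1$ and let $Y$ be a fair coin.

**Perturbing one treatment.** Fix $k\ge2$. Let $g,\psi$ be smooth functions on $\mathbb R^k$ with compact support in $\{0<x_1<\dots<x_k<1\}$. Suppose $|g|\le1/4$, $|\psi|\le1/2$, and
$$\int e^{-x_k}g(x)\,dx_k=0\quad\text{for all }x_1,\dots,x_{k-1}.\tag{3}$$

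The outcome is Bernoulli. Its mean is $\frac12+\psi(t_1,\dots,t_k)$ if there are exactly $k$ treatments, and $\frac12$ otherwise. The observed intensity is $1$, except when $|h|=k-1$, where
$$\mu(h,t)=\frac{1+g(h,t)}{1-G(h,t)},\qquad G(h,t)=\int_0^1e^ug(h,t-u)\,du.\tag{4}$$

**Lemma 1.** In this instance, $V=\frac12+e^{-1}\int\psi$. The ratio $dP_{\rm obs}/dP$ equals $1+g(t_1,\dots,t_k)$ on trajectories with at least $k$ treatments, and $1$ on the others.

For the supremum norm and for each norm of Definition 2, there are $c,C>0$, independent of $k$, such that on every simplex
$$\|Q-\tfrac12\|\le C\|\psi\|,\qquad\text{and}\qquad\|\mu-1\|\le6\|g\|\ \text{ whenever }\|g\|\le c.$$

**Bumps in high dimension.** For a product of one-dimensional bumps, the Leibniz bound loses a factor $k$ per derivative. That would give the wrong Gevrey exponent. The next lemma loses only $\log k$.

**Lemma 2.** Fix $\sigma_0>1$ and put $\omega=8\log(8k)$. There are smooth $b_0,b_1:\mathbb R^k\to[0,1]$, supported in $[-\frac18,\frac18]^k$, such that $b_1=1$ on the support of $b_0$ and
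$$\int b_0\ge(2/\omega)^k,\qquad |b_0|_j,\ |b_1|_j\le(C_0\omega)^jj!^{\sigma_0}\quad(j\ge0).$$
The constant $C_0\ge1$ depends only on $\sigma_0$.

**Hiding the value.** Divide $[0,\frac12]$ into $M\ge k$ equal intervals. A *cell* is a product of $k$ distinct intervals in increasing order, so there are $D=\binom Mk$ cells. Let $\mathbf e_k$ be the last coordinate vector and let $\nu=1/(6M)$. For a cell $c$ with center $x_c$, define
$$\phi_c(x)=b_0(2M(x-x_c)),\qquad \gamma_c(x)=b_1(2M(x-x_c))-e^{\nu}b_1(2M(x-x_c-\nu\mathbf e_k)).$$

The two terms of $\gamma_c$ have disjoint supports inside the open cell. Hence $|\gamma_c|\le2$, and $\gamma_c=1$ on the support of $\phi_c$. A change of variables shows that $\gamma_c$ satisfies (3). For amplitudes $0<\eta\le\frac18$ and $0<\delta\le\frac14$, our family consists of the instances
$$g=\eta\sum_c\xi_c\gamma_c,\qquad\psi=\delta\sum_c\zeta_c\phi_c,\qquad|\xi_c|\le1,\quad|\zeta_c|\le2.\tag{5}$$

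We correlate $\xi_c$ and $\zeta_c$ so that the sign of $V-\frac12$ is invisible until some cell receives more than $J$ trajectories.

**Lemma 3.** Let $J\ge1$ be an integer with $M^{kJ}\ge n^{J+1}$.

(a) If $D(\eta/2)^{2J}\ge128$, every estimator of $V$ has risk at least $\frac1{22}\delta(\eta/2)^J(k\omega)^{-k}$ on some instance (5).

(b) Every estimator of $Q$ has risk at least $\frac1{22}\delta(k\omega)^{-k}$ on some instance (5) with $g=0$.

The lemma shows where the Hölder rate comes from. Histories with $k$ events have probability about $k^{-k}$. The data resolve their times only to $1/M\approx n^{-1/k}$, which hides an amplitude $\delta\approx n^{-s/k}$. The maximum of $k^{-k}n^{-s/k}$ over $k$ is $r_n(s)^{1+o(1)}$.

## 6 Limitations and Future Work

The rates are sharp at leading order in the exponent, and the $o(1)$ terms may decay slowly. The constant in Theorem 1 is large. The upper bounds use exact least squares and known smoothness, so they do not analyze the original EDQ loss or transformer training. The Gevrey threshold of three is stated for time shifts measured in the maximum norm, and other norms define different classes.

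One entry of Table 1 is not settled. When the observed policy is Hölder, we bound the constant in the exponent from both sides but do not determine it. Another question is which restrictions on how past event times interact restore polynomial rates at finite smoothness.

## References

- Andersen, P. K., Borgan, Ø., Gill, R. D., and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.
- Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
- Bielecki, A. (1956). Une remarque sur la méthode de Banach–Cacciopoli–Tikhonov dans la théorie des équations différentielles ordinaires. *Bull. Acad. Polon. Sci.*
- Guo, K., Iverson, V., Wijetunga, S., and Chang, W. (2026). Provably efficient reinforcement learning in continuous-time episodic MDPs with Poisson decision epochs. arXiv:2609.23127.
- Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*. Springer.
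- Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.
- Le, H., Voloshin, C., and Yue, Y. (2019). Batch policy learning under constraints. *ICML*.
- Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.
- Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. *Electron. J. Stat.*
- Munos, R. and Szepesvári, C. (2008). Finite-time bounds for fitted value iteration. *JMLR*.
- Precup, D., Sutton, R. S., and Singh, S. (2000). Eligibility traces for off-policy policy evaluation. *ICML*.
- Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*
- Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.*
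- Røysland, K. (2011). A martingale approach to continuous-time marginal structural models. *Bernoulli*.
- Ryalen, P. C., Stensrud, M. J., and Røysland, K. (2026). On causal inference with marked point process data. arXiv:2604.12977.
- Rytgaard, H. C. W., Gerds, T. A., and van der Laan, M. J. (2022). Continuous-time targeted minimum loss-based estimation of intervention-specific mean outcomes. *Ann. Statist.*
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Wald, Y., Goldstein, M., Efroni, Y., van Amsterdam, W. A. C., and Ranganath, R. (2025). Time after time: Deep-Q effect estimation for interventions on when and what to do. *ICLR*. arXiv:2503.15890.
- Wald, Y., Gao, X., Chopra, S., Lee, J., and Ranganath, R. (2026). Competing event world models: Autoregressive generation under interventions on when and what to do. arXiv:2612.04199.
- Wang, R., Foster, D. P., and Kakade, S. M. (2021). What are the statistical limits of offline RL with linear function approximation? *ICLR*.
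- Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*
- Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv preprint.

## Appendix A: Proofs

After some notation, we prove Theorem 1 and the upper bounds. We then derive the lower bounds from Lemmas 1–3, and finally prove those lemmas.

### A.1 Notation and Basic Facts

Write $L=\log n$ and $\ell=\log\log n$. Expectations without a subscript are over the observed process and any auxiliary randomness. The symbol $\mathbb E_z$ means that this process starts at the state $z$. We use the strong Markov property of $(H_t,t)$ and the standard compensator and likelihood formulas for counting processes (Andersen et al., 1993, Chapter II).

The total observed intensity is at most $2B$, so event counts are stochastically dominated by Poisson counts. For $z=(h,t)$, $u\ge t$ and $y\ge1$, this gives
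$$\mathbb E_z\,y^{|H_u|-|h|}\le e^{2By(u-t)},\qquad P_{\rm obs}(|H_1|\ge k)\le e^{2BK}K^{-k}.\tag{6}$$
The second inequality is Markov's inequality with $y=K$.

The likelihood ratio $W_t$ of $P$ to $P_{\rm obs}$ on $[0,t]$ is the product of $\lambda^a/\mu^a$ over treatments, multiplied by $\exp\int_0^t\sum_a(\mu^a-\lambda^a)$. Therefore
$$W_t\le e^BB^{|H_t|}.\tag{7}$$
In particular, $\mathbb EW_1^2\le e^{2B+2B^3}$. When $\mu$ is known, the sample mean of $W_1Y$ thus estimates $V$ with error $O(n^{-1/2})$.

Each norm in Definition 2 has two properties that we need. Both also hold for the supremum norm.

- **(N1)** Composition with an affine map that is $1$-Lipschitz for $\|\cdot\|_\infty$ does not increase the norm. This is the chain rule.
- **(N2)** $\|ff'\|\le C_*\|f\|\|f'\|$ for any two functions $f,f'$, with $C_*\ge1$ independent of the dimension.

For the Gevrey norm, (N2) follows from Leibniz's rule and $\binom ji\,i!^\sigma(j-i)!^\sigma\le j!^\sigma$. For the Hölder norm, use Leibniz's rule and the fact that, for $j<p$, the $(s-p)$-Hölder seminorm of $D^jf$ is at most $2|f|_j+|f|_{j+1}$.

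### A.2 Proof of Theorem 1

Define the population update and the training norm by
$$(\mathcal Tf)(h,t)=\mathbb E_{(h,t)}\,\hat y_t(f),\qquad\|f\|_w^2=\mathbb E\sum_{t\in\mathcal S}(wf^2)(H_t,t).$$

We have $\mathcal TQ=Q$. This is the identity of Wald et al. (2025, Theorem 1), and the following argument gives it at every state. Run the target process together with an extra clock of intensity $\sum_a\mu^a$ that has no effect on it. Stop at the first treatment, the first ring, or time $1$. The stopped state has the same law as the state used in (1), because the competing intensities are the same. By the strong Markov property, the mean of $Q$ at the stopped state equals $Q$ at the initial state. Finally, $Q(h,1)=\mathbb E[Y\mid H_1=h]$.

**Lemma 4.** For bounded measurable $f$ and $f'$,
$$\|\mathcal Tf-\mathcal Tf'\|_w^2\le\tfrac1{20}\|f-f'\|_w^2,\qquad |f(\emptyset,0)|\le\|f\|_w,\qquad\|f\|_1\le e^B\|f\|_w.$$

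*Proof.* Put $d=|f-f'|$ and
$$\Gamma(h,u)=\sum_a\mu^a(h,u)\,d(h,u)+\sum_a\lambda^a(h,u)\,d(h\oplus a,u).$$
Given the trajectory, the density of $(\tau_{\rm tar},a)$ at time $u$ is at most $\lambda^a(H_{u-},u)$. Combining this with the compensator formula for $\tau_{\rm obs}$ gives, for $z=(h,t)$,
$$|\mathcal Tf-\mathcal Tf'|(z)\le\mathbb E_z\int_t^{\tau_{\rm obs}\wedge1}\Gamma(H_u,u)\,du.$$
By (6),
$$\mathbb E_z\int_t^1\frac{du}{w(H_u,u)}\le\frac1{w(z)}\int_0^\infty e^{(2BK-\beta)u}\,du\le\frac2{\beta\,w(z)}.$$
Cauchy–Schwarz now yields
$$w(z)\,|\mathcal Tf-\mathcal Tf'|^2(z)\le\frac2\beta\,\mathbb E_z\int_t^{\tau_{\rm obs}\wedge1}(w\Gamma^2)(H_u,u)\,du.$$

Sum over $t\in\mathcal S$ and take expectations. The integration intervals that start at $0$ and at the treatment times are disjoint. The uniform time adds one more interval. Hence
$$\|\mathcal Tf-\mathcal Tf'\|_w^2\le\frac4\beta\,\mathbb E\int_0^1(w\Gamma^2)(H_u,u)\,du.$$

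Assumption 1 and Cauchy–Schwarz give
$$\Gamma^2(h,u)\le2B^2d^2(h,u)+2B^2\sum_a\mu^a(h,u)\,d^2(h\oplus a,u).$$
Multiply by $w$ and integrate. The first term gives $2B^2$ times the contribution of the uniform time to $\|d\|_w^2$. For the second, use $w(h,u)=Kw(h\oplus a,u)$ and the compensator formula. It gives $2B^2K$ times the contribution of the treatment times. The squared contraction factor is therefore at most $8B^2K/\beta\le1/20$.

The second claim holds because $0\in\mathcal S$ and $w(\emptyset,0)=1$. For the third, Cauchy–Schwarz, (6) and (7) give
$$\|f\|_1^2\le\|f\|_w^2\int_0^1\mathbb E\frac{W_t^2}{w(H_t,t)}\,dt\le\|f\|_w^2\,e^{2B}\int_0^1e^{(2B^3K-\beta)t}\,dt\le e^{2B}\|f\|_w^2.\qquad\square$$

**One regression.** Let $n_0=\lfloor n/I\rfloor$. Condition on the earlier batches, put $f^*=\mathcal TQ_{j-1}$, and fix $k\le K$. For $f\in\mathcal F_k$ and one trajectory, let
$$Z_f=\sum_{t\in\mathcal S:\,|H_t|=k}e^{\beta t}\big[(f(H_t,t)-\hat y_t)^2-(f^*(H_t,t)-\hat y_t)^2\big].$$
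The training times are stopping times or are independent of the trajectory. So each label has conditional mean $f^*(H_t,t)$, and
$$\mathcal R(f):=\mathbb EZ_f=\mathbb E\sum_{t\in\mathcal S:\,|H_t|=k}e^{\beta t}(f-f^*)^2(H_t,t).$$

The sum has at most two terms, and all functions and labels lie in $[0,1]$. Thus $|Z_f|\le2e^\beta$ and $\mathbb EZ_f^2\le8e^\beta\mathcal R(f)$. With $u=1/(16e^\beta)$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$\mathbb Ee^{-uZ_f}\le e^{-u\mathcal R(f)/2}.$$
Let $\bar Z_f$ be the batch average. Bounding a maximum of exponentials by their sum and applying Jensen's inequality,
$$\mathbb E\max_{f\in\mathcal F_k}\big(\tfrac12\mathcal R(f)-\bar Z_f\big)\le\frac{\log|\mathcal F_k|}{un_0}.$$

The minimization in Algorithm 1 separates over $k$, and its $k$-th component $\hat f$ minimizes $\bar Z_f$. Since $\mathbb E\bar Z_{\hat f}\le\min_f\mathcal R(f)$, we get
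$$\mathbb E\mathcal R(\hat f)\le2\min_f\mathcal R(f)+32e^\beta\log|\mathcal F_k|/n_0.$$
For $k>K$ there is only one candidate, so the same bound holds without its last term. Multiplying by $K^{-k}$ and summing over $k$,
$$\mathbb E\|Q_j-f^*\|_w^2\le2\min_{f\in\mathcal F}\|f-f^*\|_w^2+\Sigma,\qquad\Sigma=\frac{32e^\beta}{n_0}\sum_{k\le K}K^{-k}\log|\mathcal F_k|.\tag{8}$$

**Iterating.** Let $\alpha=\min_{f\in\mathcal F}\|f-Q\|_w^2$ and $E_j=\mathbb E\|Q_j-Q\|_w^2$. Lemma 4 gives $\mathbb E\|f^*-Q\|_w^2\le E_{j-1}/20$. Using (8) and $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ twice,
$$E_j\le8\alpha+2\Sigma+\tfrac12E_{j-1}.$$
Since $E_0\le(2+B)e^\beta$, it follows that $E_I\le16\alpha+4\Sigma+(2+B)e^\beta/n$.

At most two training states have $k$ events, and none does unless $|H_1|\ge k$. By (6),
$$\alpha\le2e^{\beta+2BK}\sum_{k\le K}K^{-2k}\epsilon_k^2+2e^\beta K^{-K}\sum_{k>K}P_{\rm obs}(|H_1|\ge k).$$
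Applying the first inequality of (6) with $y=2K$ bounds the last sum by $e^{4BK}K^{-K}$. Finally, $\beta=O(K)$ and $n_0\ge n/(2I)$. The last two claims of Lemma 4 complete the proof. $\square$

### A.3 Upper Bounds in Theorems 2 and 3

For states with $k$ events, divide $[0,1]$ into $M_k\ge K$ equal intervals. Group the states by their event types and by the intervals that contain their $k+1$ time coordinates. Each group is convex and has diameter at most $1/M_k$ in $\|\cdot\|_\infty$. With $q$ event types, the number of groups is
$$q^k\binom{M_k+k}{k+1}\le\frac{q^k(2M_k)^{k+1}}{k!}\le e^{O(K)}K^{-k}M_k^{k+1},$$
where we used $K^k/k!\le e^K$.

On each group, use polynomials of degree at most $p$, centered at a fixed point of the group and clipped to $[0,1]$. They have at most $m=\binom{p+K+1}{K+1}$ coefficients. Restrict these to multiples of $1/(nm)$ within the range that Assumption 2 allows for Taylor coefficients. That range has radius at most $A^{K+1}$ in the Hölder case and $A^{K+1+p}p!^\sigma$ in the Gevrey case. Rounding a Taylor polynomial in this way changes it by at most $1/n$.

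We will have $p,K=O(L)$, so the logarithm of the number of choices per coefficient is $O(L^2)$. Theorem 1 then bounds both squared risks by
$$e^{O(K)}L^3m\Big[K^{-2K}+\sum_{k\le K}K^{-2k}\Big(\epsilon_k^2+\frac{M_k^{k+1}}n\Big)\Big].\tag{9}$$

**Hölder case.** Take
$$p=\lceil s\rceil-1,\qquad K=\lceil2\sqrt{2sL/\ell}\,\rceil,\qquad M_k=\lceil n^{1/(k+1+2s)}\rceil.$$
For large $n$, we have $M_k\ge K$ for all $k\le K$. Taylor's theorem gives $\epsilon_k\le A^{k+1}M_k^{-s}+1/n$. So the $k$-th summand in (9) is at most
$$e^{O(K)}\big(K^{-k}n^{-s/(k+1+2s)}\big)^2.$$

We have $\log K=(\frac12+o(1))\ell$. By the arithmetic–geometric mean inequality, uniformly in $k$,
$$k\log K+\frac{sL}{k+1+2s}\ge2\sqrt{sL\log K}-(1+2s)\log K=(1+o(1))\sqrt{2sL\ell}.$$
Also $K\log K=(1+o(1))\sqrt{2sL\ell}$, and the prefactor in (9) is $e^{o(\sqrt{L\ell})}$. Both risks are therefore at most $r_n(s)^{1+o(1)}$.

**Gevrey case.** Let $\rho=\max(2,\sigma-1)$ and take
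$$p=\lceil L\rceil,\qquad M_k=M=\lceil eA(p+1)^\rho\rceil,\qquad K=\lfloor L/\log M\rfloor-1.$$
The Taylor remainder is at most
$$A^{k+1}\big(A(p+1)^{\sigma-1}/M\big)^{p+1}\le A^{k+1}/n,$$
so $\epsilon_k\le e^{O(K)}/n$.

Since $M\ge K^2$ and $M^{K+1}\le n$, we have $K^{-2k}M^{k+1}/n\le K^{-2K}$ for every $k\le K$. Moreover, $K\sim L/(\rho\ell)$. This gives $m\le e^{O(K\log\ell)}=n^{o(1)}$ and $K^{-K}=n^{-1/\rho+o(1)}$. By (9), both risks are at most $n^{-1/\rho+o(1)}$. $\square$

### A.4 Lower Bounds in Theorems 2 and 3

Put $\Lambda=2C_0M\omega$. By Lemma 2 and disjointness of supports, each of $F=g/\eta$ and $F=\psi/\delta$ in (5) satisfies $|F|_j\le2\Lambda^jj!^{\sigma_0}$. Consequently,
$$\|F\|_{C^s}\le C\Lambda^s,\qquad\|F\|_{G^\sigma}\le2\exp(\rho_1\Lambda^{1/\rho_1})\quad\text{if }\rho_1:=\sigma-\sigma_0\ge1,\tag{10}$$
with $C$ independent of $k$ and $M$. The first bound uses $\min(\Lambda^p,\Lambda^{p+1}x)\le\Lambda^sx^{s-p}$. The second uses
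$$\sum_j\Big(\frac{\Lambda^{j/\rho_1}}{j!}\Big)^{\rho_1}\le\Big(\sum_j\frac{\Lambda^{j/\rho_1}}{j!}\Big)^{\rho_1}.$$

Below, $c>0$ is a small constant. By Lemma 1 and (10), it can be chosen so that $\|Q-\frac12\|\le\epsilon_0$ and $\|\mu-1\|\le\epsilon_0$ in the required norms. Since $\epsilon_0\le\frac12$ and $A,B\ge2$, the instances then satisfy all the assumptions.

**Hölder case.** Let $s'=0$ stand for no smoothness requirement on $\mu$, in which case we use the supremum norm for $g$. Fix $J$ and $\sigma_0=2$, and put $\kappa_J=(1+1/J)(s+Js')$. Take
$$k=\lceil\sqrt{2\kappa_JL/\ell}\,\rceil,\qquad M=\lceil n^{(1+1/J)/k}\rceil,\qquad\delta=c\Lambda^{-s},\qquad\eta=c\Lambda^{-s'}.$$
Then $M^{kJ}\ge n^{J+1}$, and $M\ge k$ for large $n$. Also $D\ge(M/k)^k\ge n^{1-o(1)}$ and $\eta=n^{-o(1)}$. So Lemma 3(a) applies and gives
$$-\log R_n^V\le(s+Js')\log\Lambda+k\log(k\omega)+O(1)=(1+o(1))\Big(\frac{\kappa_JL}k+\frac{k\ell}2\Big)=(1+o(1))\sqrt{2\kappa_JL\ell}.$$

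Minimizing over $J$ proves Theorem 2(b). When $s'=0$, the bound holds for each fixed $J$, and $\kappa_J\downarrow s$. This proves the lower bound for $V$ in part (a). Lemma 3(b), with the same parameters and $s'=0$, proves it for $Q$.

**Gevrey case.** Both risks are at least a constant times $n^{-1/2}$, in every class considered. To see this, let $\mu\equiv1$ and let $Y$ be independent of the history, with a Bernoulli law of mean $\frac12\pm\frac1{4\sqrt n}$. The two samples have bounded Kullback–Leibler divergence, so the two-point method applies (Tsybakov, 2009, Chapter 2). This settles $\sigma\le3$.

For $\sigma>3$, fix $J$ and $1<\rho_0<\rho_1<\sigma-1$. Put $\sigma_0=\sigma-\rho_1>1$ and take
$$M=\lceil L^{\rho_0}\rceil,\qquad k=\Big\lceil\frac{(1+1/J)L}{\log M}\Big\rceil,\qquad\delta=\eta=c\exp(-\rho_1\Lambda^{1/\rho_1}).$$
Both $Q$ and $\mu$ are then $\sigma$-Gevrey. Since $\Lambda=O(L^{\rho_0}\ell)$, we have $\delta=\eta=n^{-o(1)}$. For large $n$, we also have $M\ge k$, $M^{kJ}\ge n^{J+1}$ and $D\ge(M/k)^k\ge n^{1-1/\rho_0-o(1)}$. Lemma 3 bounds both risks below by
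$$n^{-o(1)}(k\omega)^{-k}=n^{-(1+1/J)/\rho_0+o(1)}.$$
Letting $J\to\infty$ and $\rho_0\uparrow\sigma-1$ finishes the proof. $\square$

### A.5 Proofs of Lemmas 1–3

**Proof of Lemma 1.** Under $P$, trajectories with exactly $k$ treatments have density $e^{-1}$ on the ordered simplex. This gives the formula for $V$.

Let $h=(t_1,\dots,t_{k-1})$ and $t_{k-1}\le t\le1$. By the support condition on $g$,
$$G(h,t)=e^t\int_{t_{k-1}}^te^{-u}g(h,u)\,du.$$
Also $|G|\le\frac12$. The function $S(t)=e^{t_{k-1}-t}(1-G(h,t))$ satisfies
$$S(t_{k-1})=1,\qquad-S'(t)=e^{t_{k-1}-t}(1+g(h,t)),\qquad-S'/S=\mu.$$
So $S$ is the survival function of the $k$-th treatment, and the density of that treatment is $1+g$ times the Poisson density. By (3), $G(h,1)=0$, so the probability of having no $k$-th treatment is unchanged. All other intensities agree with those of $P$. This proves the formula for the likelihood ratio.

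By (N1), $\|G\|\le(e-1)\|g\|\le2\|g\|$. If $\|g\|\le1/(4C_*)$, then (N2) gives
$$\|\mu-1\|=\Big\|(g+G)\sum_{i\ge0}G^i\Big\|\le3\|g\|\sum_{i\ge0}2^{-i}=6\|g\|.$$

If $|h|>k$, then $Q=\frac12$. If $|h|=j\le k$, then, because $\psi$ vanishes outside the ordered simplex,
$$Q(h,t)=\tfrac12+e^{t-1}\int_{[0,1]^{k-j}}\psi(h,\,t+u_1,\dots,t+u_{k-j})\,du.\tag{11}$$
For $j=k$, the integral means $\psi(h)$. For each $u$, the argument of $\psi$ is an affine $1$-Lipschitz function of $(h,t)$. By (N1), the integral has norm at most $\|\psi\|$. The norm of $e^{t-1}$ is bounded independently of $k$, so (N2) gives the claim. $\square$

**Proof of Lemma 2.** For $\sigma_0>1$ there is a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$, equals $0$ on $[1,\infty)$, and satisfies $|\chi^{(i)}|\le C^ii!^{\sigma_0}$ for some $C\ge1$ and all $i$. This is the standard Gevrey cutoff (Hörmander, 1990, Section 1.3). Set
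$$\Phi(x)=\frac1k\sum_{i=1}^k\cosh(\omega x_i),\qquad b_0=\chi(\Phi-2),\qquad b_1=\chi(\Phi-3).$$

On the support of $b_0$ we have $\Phi\le3$, so $b_1=1$ there. On the support of either function we have $\Phi\le4$. This implies $e^{\omega|x_i|}\le8k$, that is, $|x_i|\le\frac18$. Since $\cosh1<2$, we have $b_0=1$ on $[-1/\omega,1/\omega]^k$, which gives the bound on the integral.

Where $\Phi\le4$, we have $\|D^i\Phi\|\le\omega^i\Phi\le4\omega^i$. Faà di Bruno's formula, written as a sum over the set partitions $\pi$ of $\{1,\dots,j\}$, gives for $b\in\{b_0,b_1\}$ and $j\ge1$
$$|b|_j\le\omega^j\sum_\pi(4C)^{|\pi|}\,|\pi|!^{\sigma_0}\le(4C\omega)^jj!^{\sigma_0-1}\sum_\pi|\pi|!\,.$$
The last sum counts ordered set partitions. Each of these arises by cutting a permutation into consecutive blocks, so the sum is at most $2^jj!$. Take $C_0=8C$. $\square$

**Proof of Lemma 3.** Let $v=\int\phi_c$, which is the same for all cells. By Lemma 2,
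$$Dv\ge(M/k)^k(M\omega)^{-k}=(k\omega)^{-k}.\tag{12}$$
Say that a trajectory *falls in* $c$ if it has at least $k$ treatments and the vector $x$ of its first $k$ times lies in $c$. By Lemma 1 and (3) for $\gamma_c$, this has probability $\int_ce^{-x_k}dx\le(2M)^{-k}$ in every instance (5).

*(a)* We use two priors, indexed by a sign. Draw independent uniform angles $\theta_c\in[0,2\pi]$ and set
$$\xi_c=\cos\theta_c,\qquad\zeta_c=\pm\frac{(-1)^J\cos(J\theta_c)}{1+\eta\cos\theta_c}.$$

*The values are separated.* Expand the denominator as a geometric series. The moment $\mathbb E[\cos^i\theta\,\cos J\theta]$ is nonnegative. It vanishes unless $i\ge J$ and $i-J$ is even, and it equals $2^{-J}$ at $i=J$. Hence $\pm\mathbb E\zeta_c\ge(\eta/2)^J$.

We have $V=\frac12+e^{-1}\delta v\sum_c\zeta_c$ and $|\zeta_c|\le2$. By Chebyshev's inequality, with prior probability at least $1-16/(D(\eta/2)^{2J})\ge\frac78$,
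$$\pm(V-\tfrac12)\ge\Delta:=\frac{\delta\,Dv\,(\eta/2)^J}{2e}.\tag{13}$$

*The samples are close.* Take as reference law a unit Poisson process together with an independent fair coin $Y$. An observation that falls in no cell has density $1$. Recall that $\gamma_c=1$ on the support of $\phi_c$. An observation that falls in $c$ therefore has density
$$(1+g(x))\big(1+2(2Y-1)\psi(x)\mathbf 1\{|H_1|=k\}\big)=1+\eta\gamma_c(x)\cos\theta_c\pm u\cos(J\theta_c),$$
where $u=2(-1)^J(2Y-1)\,\delta\,\phi_c(x)\mathbf 1\{|H_1|=k\}$ depends on neither the angle nor the sign.

The mixture density of the sample factors over cells. Consider a cell with at most $J$ observations, and expand the product of their densities. Each term that depends on the sign is a multiple of
$$\cos^i(J\theta_c)\cos^j\theta_c,\qquad i\text{ odd},\quad j\le J-1.$$
The frequencies of the first factor are odd multiples of $J$. The second factor is a trigonometric polynomial of degree less than $J$. So the term has mean zero.

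The two mixture densities therefore agree unless some cell holds more than $J$ observations. Their total variation distance is at most
$$D\big(n(2M)^{-k}\big)^{J+1}\le2^{-k(J+1)}\,n^{J+1}M^{-kJ}\le\tfrac1{16}.$$

*Conclusion.* Let $\mathbb P_\pm$ be the joint laws of the instance and the sample. By (13), for any estimator,
$$\sum_\pm\mathbb P_\pm(|\hat V-V|\ge\Delta)\ge\mathbb P_+(\hat V\le\tfrac12)+\mathbb P_-(\hat V>\tfrac12)-\tfrac14\ge1-\tfrac1{16}-\tfrac14>\tfrac12 .$$
Some instance thus has risk at least $\Delta/4$. Now use (12) and $8e<22$.

*(b)* Take $g=0$ and let the $\zeta_c$ be independent uniform signs. Since $M^k\ge n$, each cell is empty with probability at least $\frac12$. Given a sample in which $c$ is empty, $\zeta_c$ is still a uniform sign.

For $t\ge\frac12$ and $h\in c$, formula (11) gives $Q(h,t)=\frac12+e^{t-1}\delta\zeta_c\phi_c(h)$. The conditional expected error of any estimate at this state is therefore at least $e^{t-1}\delta\phi_c(h)$. Under $P$, the density of $H_t$ at $h$ is $e^{-t}$. Integrating over $h$ and $t\in[\frac12,1]$, and summing over cells, bounds the average risk below by $\delta Dv/(4e)$. Inequality (12) completes the proof. $\square$
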